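# How Much Shuffling Does the Dutch Draw Need? A Tight Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A baseline tells us whether a classifier has learned anything. Pries et al. (2023) proved that no *input-independent* classifier beats the *Dutch Draw baseline* when the $M$ test samples are put in a uniformly random order. We determine how far this assumption can be weakened. Suppose that the shuffle can produce only $n$ orders. For a test set with $P$ positives and $N$ negatives, and every such shuffle with $n\le cPN$, some fixed prediction beats the Dutch Draw by $c\min\{1,\sqrt{M/n}\}$. This holds for a single standard measure: passing Fisher's one-sided exact test at a fixed level below $0.0416$. The constant $c>0$ depends only on that level. Randomly chosen orders match the bound for all bounded measures at once. Hence, for small $\varepsilon\ge\sqrt{M/(PN)}$, keeping the Dutch Draw within $\varepsilon$ of optimal takes $\Theta(M/\varepsilon^2)$ orders, with no logarithmic gap.

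## 1 Introduction

A good score on a test set means little if a model that ignores the features can obtain it too. For this reason, van de Bijl et al. (2025) proposed the *Dutch Draw*, which labels a random subset of the samples as positive and optimizes the size of that subset. Pries et al. (2023) showed that it is the best *input-independent* classifier for every *positional-invariant* measure.

Their theorem averages over all $M!$ orders of the test set. They point out that some averaging is necessary, because for a single order one of the constant predictions is perfect. This leaves open everything between one order and $M!$ orders. The intermediate case is the usual one, since a program that shuffles with a $b$-bit seed produces at most $2^b$ orders. How many orders does the theorem need? Can a carefully balanced list of orders be much shorter than a random list?

We show that it cannot. An error of at most $\varepsilon$ requires $\Omega(M/\varepsilon^2)$ orders, even if the orders have unequal probabilities and are designed for the given labels. Conversely, $O(M/\varepsilon^2)$ random orders suffice.

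The closest earlier bounds come from other areas. A distribution on $M$ bits that fools all *parity* tests needs $\Omega(M/(\varepsilon^2\log(1/\varepsilon)))$ points (Alon et al., 1992; Alon, 2009). That bound loses a logarithm, and parity is not a sensible performance measure. Logarithms are also lost in the bounds of Li et al. (2021) for sketching norms of projections. Hypergraph discrepancy (Bollobás and Scott, 2006) gives deviations of order $\sqrt{M/n}$ when the number of positives is fixed, with a constant that decays in that number. For *threshold* tests, small distributions were constructed by Diakonikolas et al. (2010) and Gopalan et al. (2018), among others. We know of no earlier lower bound of order $M/\varepsilon^2$ for such tests on the cube or on label vectors of fixed prevalence.

Our contributions are:

- a lower bound, free of logarithmic losses, for one fixed threshold and an arbitrary weighted set of label vectors;
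- the number of orders, up to a constant factor, that the Dutch Draw needs to be nearly optimal.

Section 2 introduces notation and tools, and Section 3 defines limited shuffles. Section 4 constructs a prediction that exploits such a shuffle. The main result is stated and proved in Section 5, and its limits are discussed in Section 6.

## 2 Preliminaries

### 2.1 Classifiers and performance measures

Let $\mathbf Y\in\{0,1\}^M$ be the labels, with $P$ ones and $N$ zeros. For $\pi\in S_M$, let $\mathbf Y_\pi$ be the reordered vector. A prediction $\hat{\mathbf Y}\in\{0,1\}^M$ has $\hat P$ ones and $\mathrm{TP}=\langle\hat{\mathbf Y},\mathbf Y\rangle$ true positives.

A classifier is *input-independent* if the distribution of its prediction does not depend on the features. A measure $\mu(\hat{\mathbf Y},\mathbf Y)$ is *positional-invariant* if reordering both arguments in the same way leaves it unchanged. It is then a function of $\mathrm{TP}$, $\hat P$ and $P$. Our measures take values in $[0,1]$ and are maximized.

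The *Dutch Draw baseline* is
$$\mathrm{DD}(\mu,\mathbf Y):=\max_{0\le k\le M}\mathbb E\,\mu(\hat{\mathbf Y}_k,\mathbf Y),$$
where $\hat{\mathbf Y}_k$ is uniform over the vectors with $k$ ones.

#### Example of a performance measure

The *p-value* of a prediction is the probability that a Dutch Draw with the same $\hat P$ has at least as many true positives. This is Fisher's one-sided exact test. Define
$$\mu_\alpha(\hat{\mathbf Y},\mathbf Y):=\mathbb 1\{\text{p-value}\le\alpha\}.$$
This measure is positional-invariant, and correcting an error never lowers it. By construction,
$$\mathrm{DD}(\mu_\alpha,\mathbf Y)\le\alpha. \tag{1}$$

### 2.2 Standardized labels

For $P,N\ge1$, put
$$\rho:=\sqrt{\frac{M}{PN}},\qquad \gamma:=\rho\,\frac{N-P}{M},\qquad u:=\rho\Big(\mathbf Y_\pi-\frac PM\mathbf 1\Big).$$
The entries of $u$ take two values, with sum $\gamma$ and product $-1/M$. Therefore,
$$|u|=1,\qquad |\gamma|\le\rho,\qquad |u_j|\le\rho,\qquad u_j^2=\gamma u_j+\tfrac1M\quad\text{for all }j. \tag{2}$$
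Note that (2) forces $\rho\ge M^{-1/2}$. If a prediction is encoded as $y=2\hat{\mathbf Y}-\mathbf 1\in\{\pm1\}^M$, then
$$\langle u,y\rangle=2\rho\,(\mathrm{TP}-\hat PP/M). \tag{3}$$

### 2.3 Tools

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ denote the operator, Frobenius and trace norms. We use five known facts.

**(T1) Berry–Esseen.** Let $S$ be a sum of independent variables, each within $b$ of its mean. Its distribution function is within $O(b/\sqrt{\operatorname{Var}S})$ of the normal one with the same mean and variance. This applies to hypergeometric variables, which are distributed as sums of independent Bernoulli variables (Vatutin and Mikhailov, 1982).

**(T2) Poincaré inequalities.** Let $g\sim\mathcal N(0,\Sigma)$ and let $f$ be smooth and bounded. Then $\operatorname{Var}f(g)\le\|\Sigma\|\,\mathbb E|\nabla f(g)|^2$. If $|\nabla f|\le\kappa_1$ and $\|\nabla^2f\|\le\kappa_2$, the total variation distance from $f(g)$ to the normal variable with the same mean and variance is at most $2\sqrt5\,\|\Sigma\|^{3/2}\kappa_1\kappa_2/\operatorname{Var}f(g)$ (Chatterjee, 2009, Theorem 2.2).

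**(T3) Noncommutative little Grothendieck inequality** (Pisier, 1978; Haagerup, 1985). Let $\Lambda$ be a linear map from the complex $M\times M$ matrices, with the operator norm, to a Hilbert space. There are positive semidefinite $D_1,D_2$ of trace one such that, for all $A$,
$$\|\Lambda A\|^2\le\|\Lambda\|^2\big(\operatorname{tr}D_1A^*A+\operatorname{tr}D_2AA^*\big).$$

**(T4) Matrix sine.** Let $F(x)$ be a symmetric matrix that is quadratic in $x\in\mathbb R$, and let $A=\sin F$, defined through the eigenvalues. Then
$$\|A'\|_2\le\|F'\|_2,\qquad \|A'''\|_1\le\|F'\|_2^3+3\|F'\|_2\|F''\|_2 .$$
Indeed, Duhamel's formula writes the $k$-th derivative of $F\mapsto e^{iF}$ as an average of products of the $k$ directions with unitary matrices. The chain rule and Hölder's inequality give both bounds.

**(T5) Even functions.** If $\psi$ is even and bounded, and $Z,\tilde Z$ are jointly standard normal with correlation $r$, then $0\le\operatorname{Cov}(\psi(Z),\psi(\tilde Z))\le r^2\operatorname{Var}\psi(Z)$. This follows from the Hermite expansion of $\psi$.

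## 3 Essential conditions

### 3.1 Shuffles of limited size

A *shuffle of size $n$* is a distribution $\nu$ on $S_M$ supported on at most $n$ permutations. It need not be uniform on its support, and it may be chosen with knowledge of $\mathbf Y$.

### 3.2 Defining the advantage

The expected score of the Dutch Draw is the same under every shuffle. Any input-independent classifier is a mixture of fixed predictions, so a fixed prediction is among the best ones. We therefore define the *advantage*
$$\mathrm{Adv}(\nu,\mu,\mathbf Y):=\max_{\hat{\mathbf Y}}\mathbb E_{\pi\sim\nu}\,\mu(\hat{\mathbf Y},\mathbf Y_\pi)-\mathrm{DD}(\mu,\mathbf Y)\ \ge0 .$$
The maximizer may depend on $\nu$ and $\mathbf Y$, but not on the order that is drawn. The theorem of Pries et al. (2023) says that the advantage is zero when $\nu$ is uniform on $S_M$.

#### Example of a shuffle

Let $\nu$ be uniform over the $M$ cyclic rotations. Every prediction then has $\mathbb E\,\mathrm{TP}=\hat PP/M$. Hence the advantage is zero for all measures that are affine in $\mathrm{TP}$ given $\hat P$ and $P$, such as accuracy and the Matthews correlation coefficient. A lower bound must therefore look beyond the mean of $\mathrm{TP}$.

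## 4 A competitor for the Dutch Draw

This section proves the following statement.

**Proposition 1.** *For every $t_0>\sqrt3$ there is a $c_0\in(0,1)$ with the following property. Let $u$ be a random vector in $\mathbb R^M$ that takes at most $n$ values and satisfies (2) for some constants $\rho,\gamma$. Put $\beta:=\min\{1,\sqrt{M/n}\}$ and suppose that $\rho\le c_0\beta$. Then, for all $t\in[t_0,t_0+1]$,*
$$\max_{y\in\{\pm1\}^M}\mathbb P\big(\langle u,y\rangle\ge t\big)\ \ge\ 1-\Phi(t)+c_0\beta .$$

Let
$$\delta:=\rho+\Big(\max_y\mathbb P(\langle u,y\rangle\ge t)-(1-\Phi(t))\Big)_+ .$$
It suffices to show that $\delta\ge2c_0\beta$. We may thus assume that $\delta$ is below a small constant, so that $\rho$ is small and $M$ is large. In this section, $c$, $C$ and all implied constants are positive and depend only on $t_0$.

The idea is to draw $y$ at random and to tune its *covariance*, much as in Hessian ascent for spin glasses (Subag, 2021). This changes the variance of $\langle u,y\rangle$ by a quadratic form in $u$. If $\delta$ is small, all such forms have second moment $O(\delta)$. A first-order expansion therefore has error $O(\delta)$, which is why no logarithm is lost. We then find a covariance whose first-order gain is of order $\beta$.

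Define $\Psi(m,v):=\Phi((m-t)/\sqrt v)$. Each of its partial derivatives is bounded for $v\in[\frac14,2]$, and $\partial_v\Psi=\frac12\partial_m^2\Psi$. In particular,
$$\partial_v\Psi(0,1)=\tfrac12t\varphi(t)\ge c,\qquad 4\,\partial_v^2\Psi(0,1)=\partial_m^4\Psi(0,1)=(t^3-3t)\varphi(t)\ge c. \tag{4}$$
This is where $t_0>\sqrt3$ is used. The same threshold appears for Gaussian scale mixtures in Bakirov and Székely (2006).

### 4.1 Predictions with a prescribed covariance

The first lemma uses Krivine's (1979) device of inverting the covariance function of a rounding scheme.

**Lemma 2.** *Let $\xi\in[-\frac14,\frac14]^M$, and let $\Gamma$ be symmetric with zero diagonal and $\|\Gamma\|\le\frac1{25}$. Then*
$$\mathbb E_u\,\Psi\Big(\langle u,\xi\rangle,\ 1-\sum_ju_j^2\xi_j^2+u^{\mathsf T}\Gamma u\Big)\le\Psi(0,1)+C\delta .$$

*Proof.* Put $\Sigma_{jj}=1$, and $\Sigma_{jk}=\operatorname{arsinh}(4e\Gamma_{jk})$ for $j\ne k$. The operator norm is submultiplicative under entrywise products, so the power series gives $\|\Sigma-I\|\le\arcsin(4e/25)<1$. Draw $g\sim\mathcal N(0,\Sigma)$ and put $p_j=\xi_j+\frac12\sin g_j$. Then
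$$\operatorname{Cov}(p_j,p_k)=\frac{\sinh\Sigma_{jk}}{4e},$$
which equals $\Gamma_{jk}$ for $j\neq k$. Given $g$, draw independent signs $y_j$ with means $p_j$.

Fix $u$. Given $g$, the sum $\langle u,y\rangle$ has mean $m=\langle u,p\rangle$ and variance $v=\sum_ju_j^2(1-p_j^2)\ge\frac7{16}$. By (T1),
$$\mathbb P_y(\langle u,y\rangle\ge t)=\mathbb E_g\Psi(m,v)+O(\rho).$$
Since $|\nabla_gv|\le\rho$, (T2) lets us replace $v$ by $\mathbb Ev$ at a cost of $O(\rho)$. Moreover, $|\nabla_g m|\le\frac12$, $\|\nabla_g^2m\|\le\rho/2$, and
$$\operatorname{Var}m=\frac{\sinh 1}{4e}+u^{\mathsf T}\Gamma u\ge0.06 .$$
By (T2) again, we may replace $m$ by a normal variable at a cost of $O(\rho)$. Thus
$$\mathbb P_y(\langle u,y\rangle\ge t)=\Psi(\mathbb Em,\operatorname{Var}m+\mathbb Ev)+O(\rho).$$
These two arguments of $\Psi$ are the ones in the lemma. The average of the left side over $u$ is at most $\Psi(0,1)+\delta$, because $y$ is independent of $u$. ∎

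### 4.2 Quadratic forms are nearly constant

For a symmetric matrix $A$, let $A^\circ$ be $A$ with its diagonal set to zero. By (2),
$$q_A(u):=u^{\mathsf T}Au-\frac{\operatorname{tr}A}{M}=u^{\mathsf T}A^\circ u+\ell_A(u),\qquad \ell_A(u):=\gamma\sum_jA_{jj}u_j .$$

**Lemma 3.** *If $\|A\|\le1$, then each of $\mathbb E(u^{\mathsf T}A^\circ u)^2$, $\mathbb E|\ell_A|$, $\mathbb Eq_A^2$ and $|\mathbb Eq_A|$ is at most $C\delta$.*

*Proof.* By (4), there is a constant $\kappa\in(0,\frac1{50}]$ such that
$$\Psi(0,1+x)\ge\Psi(0,1)+\partial_v\Psi(0,1)\,x+cx^2\qquad\text{for }|x|\le2\kappa .$$
We have $\|A^\circ\|\le2$. Apply Lemma 2 with $\xi=0$ and $\Gamma=\pm\kappa A^\circ$. The two signs together give
$$|\mathbb E\,u^{\mathsf T}A^\circ u|+\mathbb E(u^{\mathsf T}A^\circ u)^2\le C\delta .$$

Next, $|\ell_A|=|\sum_jA_{jj}(u_j^2-1/M)|\le2$. The quantity $\mathbb E|\ell_A|$ is convex in the diagonal $d\in[-1,1]^M$ of $A$, so it suffices to bound it for $d\in\{\pm1\}^M$. Put $s=\langle u,d\rangle$. Lemma 2 with $\Gamma=0$ and $\xi=\pm\sqrt\rho\,d$ gives
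$$\mathbb Ef(\sqrt\rho\,s)\le C\delta,\qquad\text{where } f(x):=\Psi(x,1)+\Psi(-x,1)-2\Psi(0,1).$$
Here we replaced the variance $1-\rho$ by $1$ at a cost of $O(\rho)$.

The function $f$ is even, with $f(0)=0$ and $f''(0)=2t\varphi(t)$. For $x>0$ we have $f'(x)=\varphi(x-t)-\varphi(x+t)>0$. Hence $f(x)\ge c\min\{x^2,1\}$. Since
$$|\ell_A|\le\min\{\rho|s|,2\}\le\rho+2\min\{\rho s^2,1\},$$
we obtain $\mathbb E|\ell_A|\le C\delta$. The bounds for $q_A$ follow, using $\ell_A^2\le2|\ell_A|$. ∎

From now on, $z\sim\mathcal N(0,I_M)$ is independent of $u$, and $\sin z$ is taken entrywise. Put
$$\omega:=\tfrac1{16}\mathbb E\sin^2z_1,\qquad\chi(x):=\partial_v\Psi(x/4,\,1-\omega).$$

**Lemma 4.** *If $A(z)$ is symmetric and measurable in $z$, with $\|A(z)\|\le1$, then*
$$\mathbb E\big[\chi(\langle u,\sin z\rangle)\,q_{A(z)}(u)\big]\le C\delta .$$

*Proof.* Apply Lemma 2 with $\xi=\frac14\sin z$ and $\Gamma=A(z)^\circ/50$, and average over $z$. For fixed $u$, the sum $\sum_ju_j^2\xi_j^2$ has mean $\omega$ and variance at most $\rho^2$. We replace it by $\omega$ at a cost of $O(\rho)$. Expanding in the second argument of $\Psi$ gives
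$$\mathbb E\Psi(\langle u,\xi\rangle,1-\omega)+\mathbb E\big[\chi(\langle u,\sin z\rangle)\,u^{\mathsf T}\Gamma u\big]\le\Psi(0,1)+C\delta+C\,\mathbb E(u^{\mathsf T}\Gamma u)^2 .$$
The first term equals $\Psi(0,1)+O(\rho)$, by (T1) and because $\Psi$ is bounded and monotone in $m$. Lemma 3, applied for each $z$, bounds the last term by $C\delta$. It also lets us replace $u^{\mathsf T}A^\circ u$ by $q_A$ at a cost of $O(\delta)$. ∎

### 4.3 Two regular subspaces

The values of $u$ may be clustered, so we first discard exceptional directions. For orthogonal subspaces $L_a\perp L_b$, let $a$ and $b$ be the projections of $u$ onto them. A tilde denotes an independent copy. Define
$$V:=\mathbb E\,\langle a,\tilde a\rangle^2\langle b,\tilde b\rangle^2,$$
$$S_a:=\mathbb E\big[\langle a,\tilde a\rangle\langle b,\tilde b\rangle^2\,a\tilde a^{\mathsf T}\big],\qquad S_b:=\mathbb E\big[\langle a,\tilde a\rangle^2\langle b,\tilde b\rangle\,b\tilde b^{\mathsf T}\big].$$
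Here $V$ is the squared Euclidean norm of the tensor $T=\mathbb E[a\otimes a\otimes b\otimes b]$. The matrices $S_a$ and $S_b$ are the Gram matrices of its slices along the first and third index. Both are positive semidefinite with trace $V$. Put $\sigma^2:=\max\{\|S_a\|,\|S_b\|\}$, so that $V\le M\sigma^2$.

**Lemma 5.** *There are $L_a\perp L_b$ and a number $\tau=C\delta/M$ such that:*

1. *$\mathbb E\langle u,x\rangle^2\le6|x|^2/M$ for all $x\in L_a+L_b$;*
2. *$\mathbb Eq_A^2\le\tau\|A\|_2^2$ for all symmetric $A$ with range in $L_a+L_b$;*
3. *$V\ge c/n$ and $V/\sigma\ge c\sqrt{M/n}$.*

*Proof.* Consider the map $A\mapsto u^{\mathsf T}Au-\operatorname{tr}A/M$ from complex matrices to $L^2$. Applying Lemma 3 to the symmetrized real and imaginary parts shows that its squared norm is at most $C\delta$. Take $D_1,D_2$ from (T3) and put
$$D=\operatorname{Re}(D_1+D_2)+\mathbb E\,uu^{\mathsf T}.$$
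This matrix is positive semidefinite with trace $3$. Its eigenvectors with eigenvalue at most $6/M$ therefore span a space $L$ of dimension at least $M/2$. Properties 1 and 2 hold whenever $L_a,L_b\subseteq L$.

Start with orthogonal $L_a,L_b\subseteq L$, each of dimension at least $M/5$. Repeat the following step $J=\lfloor M/10\rfloor$ times. Take a top eigenvector of whichever of $S_a,S_b$ has the larger norm, and remove that direction from the corresponding subspace. Let $V_i,\sigma_i$ be the values after $i$ steps. A step projects $T$ orthogonally and deletes a slice of squared norm $\sigma_i^2$, so
$$V_{i+1}\le V_i-\sigma_i^2 .$$

Both dimensions stay at least $M/10$. Apply Lemma 3 and Chebyshev's inequality to the two projections. As $\delta$ is small, at every stage we have $|a|^2,|b|^2\ge\frac1{20}$ with probability at least $\frac12$. All terms in $V$ are nonnegative. Keeping only those with $\tilde u=u$ and using Cauchy–Schwarz gives $V_i\ge20^{-4}/(4n)$. Consequently,
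$$\sum_{i<J}\frac{\sigma_i^2}{V_i^2}\le\sum_{i<J}\Big(\frac1{V_{i+1}}-\frac1{V_i}\Big)\le Cn .$$
Some stage thus has $\sigma_i^2/V_i^2\le Cn/M$, and we take the subspaces of that stage. ∎

### 4.4 Choosing the covariance

Fix these subspaces and define
$$B_{jk}:=\mathbb E[b_jb_k\,aa^{\mathsf T}],\qquad F(z):=\sum_{j,k}B_{jk}\big(z_jz_k-\mathbb 1\{j=k\}\big)=\mathbb E_u\big[(\langle b,z\rangle^2-|b|^2)\,aa^{\mathsf T}\big].$$
Note that
$$\sum_{j,k}B_{jk}^2=S_a,\qquad\sum_k\|B_{jk}\|_2^2=(S_b)_{jj}\le\sigma^2 . \tag{5}$$
We will apply Lemma 4 to
$$A(z):=\sin\big(F(z)/R\big),\qquad R:=\lambda\max\{\sigma,\tau\}.$$
The number $\lambda\ge1$ is chosen at the end, and no constant before that point depends on it. The matrix $A(z)$ is even in $z$, has range in $L_a$, and depends only on the projection $z_b$ of $z$ onto $L_b$.

The sine acts as a truncation. We control its effect by a fourth moment, as in proofs of noncommutative Khintchine inequalities (Haagerup and Musat, 2007).

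**Lemma 6.** $\mathbb E\operatorname{tr}F^4\le60\,V\max\{\sigma,\tau\}^2$.

*Proof.* The block matrix $\mathcal B=(B_{jk})=\mathbb E[(b\otimes a)(b\otimes a)^{\mathsf T}]$ satisfies $\|\mathcal B\|_2^2=V$. For a matrix $\Pi$ from $L_b$ to $L_a$, the form $a^{\mathsf T}\Pi b$ equals $q_{(\Pi+\Pi^{\mathsf T})/2}(u)$, because $\operatorname{tr}\Pi=0$. Lemma 5(2) thus gives $\|\mathcal B\|\le\tau$, and so $\operatorname{tr}\mathcal B^4\le\tau^2V$.

By Wick's formula, $\mathbb E\operatorname{tr}F^4$ is a sum over the 60 pairings of eight indices in which no factor is paired with itself.

In 12 pairings, the four factors form two couples. Such a term is either $\operatorname{tr}S_a^2$ or
$$\sum\operatorname{tr}(B_{jk}B_{lm}B_{jk}B_{lm})\le\sum\|B_{jk}B_{lm}\|_2^2=\operatorname{tr}S_a^2 .$$
In both cases it is at most $\sigma^2V$.

In the other 48 pairings, the factors form a cycle. Let $G_{jl}=\sum_kB_{jk}B_{kl}$ be the blocks of $\mathcal B^2$. Such a term is $\sum\operatorname{tr}(G_{jl}G_{jl}^{\mathsf T})$ or $\sum\operatorname{tr}(G_{jl}G_{jl})$. Both are at most $\sum\|G_{jl}\|_2^2=\operatorname{tr}\mathcal B^4$. ∎

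### 4.5 Passing to Gaussian variables

We now replace $\sin z$ by a Gaussian vector, using Lindeberg's method. Put $c_1=e^{-1/2}$, so that $\mathbb E[z_1\sin z_1]=c_1$. Define $c_2>0$ by $c_1^2+c_2^2=\mathbb E\sin^2z_1$, and let $z'$ be an independent copy of $z$.

**Lemma 7.** $\mathbb E\big[\chi(\langle u,c_1z+c_2z'\rangle)\,q_{A(z)}(u)\big]\le C\delta$.

*Proof.* Write $q=q_{A(z)}(u)$, so $|q|\le2$. Starting from Lemma 4, replace $\sin z_j$ by $c_1z_j+c_2z_j'$ in the argument of $\chi$, one coordinate at a time. At step $j$, expand $\chi$ to second order around the sum of the other coordinates, which does not depend on $z_j$ or $z_j'$. After averaging over $z_j'$, the total change is at most
$$C\sum_j\mathbb E\Big[|u_j|\,\big|\mathbb E_j[r(z_j)q]\big|+u_j^2\,\big|\mathbb E_j[h(z_j)q]\big|+|u_j|^3\Big]. \tag{6}$$
Here $\mathbb E_j$ averages over $z_j$ only, and
$$r(x)=\sin x-c_1x,\qquad h(x)=\sin^2x-c_1^2x^2-c_2^2 .$$
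We show that each of the three sums is $O(\rho)$. For the third, this follows from (2).

For the second sum, $h$ has mean zero, so (T2) gives $|\mathbb E_j[hq]|^2\le C\,\mathbb E_j(\partial_jq)^2$. By Lemma 5(2) and (T4),
$$\sum_j\mathbb E(\partial_jq)^2\le\frac{\tau}{R^2}\sum_j\mathbb E\|\partial_jF\|_2^2=\frac{4\tau V}{R^2}\le4\tau M\le C .$$
Since $\sum_ju_j^4\le\rho^2$, Cauchy–Schwarz bounds the second sum by $C\rho$.

For the first sum, $r$ is orthogonal to $1$, $x$ and $x^2$ under the normal law. Taylor's formula gives
$$\big|\mathbb E_j[r(z_j)q]\big|\le\mathbb E_j\Big[|r(z_j)|\,z_j^2\int_{|x|\le|z_j|}\big|\partial_j^3q\big|_{z_j=x}\,dx\Big]. \tag{7}$$
Fix $z_j=x$ and average over $u$ and the other coordinates of $z$. We have $\partial_jF=2\sum_kB_{jk}z_k$ and $\partial_j^2F=2B_{jj}$. By (5),
$$\mathbb E\|\partial_jF\|_2^3\le C\sigma^3(1+|x|)^3,\qquad\|\partial_j^2F\|_2\le2\sigma .$$
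As $R\ge\sigma$, (T4) yields $\mathbb E\|\partial_j^3A\|_1\le C(1+|x|)^3$.

Lemma 5(1) implies $\mathbb E_u|q_G|\le7\|G\|_1/M$ for every symmetric $G$ with range in $L_a$. Hence $\mathbb E|\partial_j^3q|\le C(1+|x|)^3/M$, and the expectation of (7) is at most $C/M$. Summing over $j$ and using $|u_j|\le\rho$ completes the proof. ∎

### 4.6 The gain

*Proof of Proposition 1.* For fixed $u$, the variable
$$Z_u:=\frac{\langle u,c_1z+c_2z'\rangle}{4\sqrt\omega}$$
is standard normal. Put $\eta=c_1/(4\sqrt\omega)$, and let $\psi$ be the even part of $x\mapsto\partial_v\Psi(\sqrt\omega\,x,1-\omega)$. Since $A(z)$ is even, Lemma 7 says that
$$\mathbb E[\psi(Z_u)\,q_{A(z)}(u)]\le C\delta. \tag{8}$$
Furthermore, (4) gives $\mathbb E\psi''(Z_u)=\frac\omega2\,\partial_m^4\Psi(0,1)\ge c$.

Let $\psi_0=\mathbb E\psi(Z_u)$, which does not depend on $u$, and define
$$w_u:=\mathbb E[\psi(Z_u)\mid u,z_b]-\psi_0,\qquad H(z):=\mathbb E_u[w_u\,aa^{\mathsf T}].$$
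Copies of $Z_u$ and $Z_{\tilde u}$ that share only $z_b$ have correlation $\eta^2\langle b,\tilde b\rangle$. By (T5), $0\le\mathbb E_z[w_uw_{\tilde u}]\le C\langle b,\tilde b\rangle^2$. Together with Lemma 5(1), this gives
$$\mathbb E\|H\|_2^2\le CV,\qquad\mathbb E_z(\mathbb E_uw_u)^2\le C/M\le C\rho^2. \tag{9}$$

Because $A$ depends only on $z_b$, the left side of (8) equals
$$\psi_0\,\mathbb Eq_A+\mathbb E\operatorname{tr}(HA)-\mathbb E_z\Big[\mathbb E_u[w_u]\,\frac{\operatorname{tr}A}{M}\Big].$$
The first term is $O(\delta)$ by Lemma 3, and the last is $O(\rho)$ by (9). Therefore,
$$\mathbb E\operatorname{tr}(HA)\le C\delta. \tag{10}$$

We now bound the same quantity from below. For fixed $u,\tilde u$, Gaussian integration by parts gives
$$\mathbb E_z\big[w_u(\langle\tilde b,z\rangle^2-|\tilde b|^2)\big]=\eta^2\langle b,\tilde b\rangle^2\,\mathbb E\psi''(Z_u).$$
Multiplying by $\langle a,\tilde a\rangle^2$ and averaging shows that $\mathbb E\operatorname{tr}(HF)\ge cV$. Since $|\sin x-x|\le x^2$, Cauchy–Schwarz, (9) and Lemma 6 give
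$$\mathbb E\operatorname{tr}(HA)\ge\frac{cV}{R}-\frac{\big(\mathbb E\|H\|_2^2\cdot\mathbb E\operatorname{tr}F^4\big)^{1/2}}{R^2}\ge\frac VR\Big(c-\frac C\lambda\Big).$$
Choose $\lambda$ to be a large constant. Comparing with (10), we find
$$\delta\ge\frac{cV}{\max\{\sigma,\tau\}} .$$
If $\sigma\ge\tau$, Lemma 5(3) gives $\delta\ge c\sqrt{M/n}$. Otherwise, $\tau=C\delta/M$ gives $\delta^2\ge cMV\ge cM/n$. In both cases $\delta\ge c\beta$. ∎

## 5 Theorem and proof

We can now return to shuffles and the Dutch Draw.

**Theorem 8 (Main result).**

1. *For every $0<\alpha<1-\Phi(\sqrt3)\approx0.0416$ there is a $c\in(0,1)$ such that, for every label vector $\mathbf Y$ and every shuffle $\nu$ of size $n\le cPN$,*
$$\mathrm{Adv}(\nu,\mu_\alpha,\mathbf Y)\ \ge\ c\min\big\{1,\sqrt{M/n}\big\}.$$
2. *Let $\nu$ be uniform over a list of $n$ independent uniform permutations. With probability at least $1-e^{-M}$,*
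$$\mathrm{Adv}(\nu,\mu,\mathbf Y)\ \le\ \sqrt{2M/n}$$
*holds for all $\mathbf Y$ and all positional-invariant $\mu$ with values in $[0,1]$.*

*Consequently, if $\sqrt{M/(PN)}\le\varepsilon<c$, the smallest size of a shuffle with advantage at most $\varepsilon$ lies between $c^2M/\varepsilon^2$ and $\lceil2M/\varepsilon^2\rceil$. This holds whether the guarantee is required for $\mu_\alpha$ alone or for all such measures.*

*Proof.* **Part 1.** Put $t_0=\Phi^{-1}(1-\alpha)>\sqrt3$, take $c_0$ and $\beta$ from Proposition 1, and use the notation of Section 2.2. We first find a constant $K\ge1$ such that, whenever $K\rho\le1$,
$$\langle u,y\rangle\ge t_0+K\rho\quad\Longrightarrow\quad\mu_\alpha(\hat{\mathbf Y},\mathbf Y_\pi)=1. \tag{11}$$

Let $s$ be $\langle u,y\rangle$ under a uniformly random order. By (3), it suffices to show that $\mathbb P(s\ge t_0+K\rho)\le\alpha$. The variable $s$ has mean zero and variance
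$$\frac{4\hat P(M-\hat P)}{M(M-1)}\le(1+\rho)^2 .$$
If this variance is at most $\alpha t_0^2$, Chebyshev's inequality suffices. Otherwise, (T1) gives
$$\mathbb P(s\ge t_0+K\rho)\le1-\Phi(t_0+K\rho)+C\rho\le\alpha-\varphi(t_0+1)K\rho+C\rho,$$
where $C$ depends only on $\alpha$. A sufficiently large $K$ thus gives (11).

Put $\rho_0=c_0/K$ and $c=\alpha\rho_0^4/2$. There are two cases.

Suppose that $\rho\le\rho_0$. The condition $n\le cPN$ means that $\rho^2\le cM/n$, and hence $\rho\le\rho_0\beta$. Apply Proposition 1 with $\pi\sim\nu$ and $t=t_0+K\rho$. By (11), some prediction has expected score at least
$$1-\Phi(t_0+K\rho)+c_0\beta\ \ge\ \alpha-\tfrac12K\rho+c_0\beta\ \ge\ \alpha+\tfrac12c_0\beta .$$
The claim now follows from (1).

Suppose instead that $\rho>\rho_0$. The minority class then has at most $2PN/M<2/\rho_0^2$ members, and $n<cM/\rho_0^2$. Over all $n$ orders together, these members occupy at most $\alpha M$ positions. Predict the minority label at exactly those positions. In every order of $\nu$, this prediction finds the whole minority class. A Dutch Draw of the same size does so with probability at most $\alpha$. The score is therefore always $1$, and the advantage is at least $1-\alpha$.

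**Part 2.** Fix $\hat{\mathbf Y}$, $\mathbf Y$ and a set $E$ of possible values of $\mathrm{TP}$. There are at most $8^M$ such triples. By Hoeffding's inequality, the probability of $\{\mathrm{TP}\in E\}$ under $\nu$ exceeds that under the uniform shuffle by more than $\sqrt{2M/n}$ with probability at most $e^{-4M}$. A union bound shows that, with probability at least $1-e^{-M}$, this happens for no triple.

Given $\hat P$ and $P$, a positional-invariant measure with values in $[0,1]$ is an average of indicators of such events. Under the uniform shuffle, every prediction has expected score at most $\mathrm{DD}(\mu,\mathbf Y)$. This proves Part 2.

**The consequence.** The upper bound is Part 2. For the lower bound, suppose that the advantage for $\mu_\alpha$ is at most $\varepsilon<c$. If $n\le cPN$, Part 1 gives $n\ge c^2M/\varepsilon^2$. Otherwise, $n>cPN\ge cM/\varepsilon^2$. ∎

## 6 Discussion and conclusion

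The optimality of the Dutch Draw rests on shuffling, and we have determined how much shuffling it takes. In the range of Theorem 8, the $M!$ orders used by Pries et al. (2023) can be reduced to $O(M/\varepsilon^2)$ at a cost of $\varepsilon$, and no design reduces them further by more than a constant factor. Equivalently, the shortest possible seed has $\log_2M+2\log_2(1/\varepsilon)+O(1)$ bits. The choice of measure matters. The $M$ rotations make the Dutch Draw exactly optimal for accuracy, yet once both classes are large they leave a constant advantage for $\mu_\alpha$.

Proposition 1 also applies to the full cube, with $\gamma=0$ and $\rho=M^{-1/2}$. Combined with (T1), it shows that a distribution on $\{\pm1\}^M$ needs $\Omega(M/\varepsilon^2)$ points to fool all halfspaces within a small error $\varepsilon\ge M^{-1/2}$. Hamming balls of one radius already force this. It does not improve the bound for parity tests.

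Two points limit the interpretation. First, the competitor is tailored to the label vectors that the shuffle can produce. This is the right notion when asking whether the Dutch Draw is best among *all* input-independent classifiers, but it does not show that a trained model will find such a prediction. Secondly, we have not optimized the constant $c$, so the lower bound gives a rate rather than a practical number of seeds.

Finally, two questions remain open. The condition $n\le cPN$ cannot simply be dropped, since for $P=1$ the $M=PN+1$ rotations give zero advantage. For balanced labels, however, we do not know how far beyond $M^2$ orders the rate $\sqrt{M/n}$ persists. Some condition on $\alpha$ is also needed: for balanced labels and $\alpha=\frac12$, a label vector and its complement already give zero advantage. Our proof does not cover the levels from $1-\Phi(\sqrt3)$ up to $\frac12$, which include $\alpha=0.05$.
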